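\documentclass[12pt,draftcls,onecolumn]{IEEEtran}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,cite}
\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}
\newtheorem{prop}{Proposition}
\newtheorem{exmp}{Example}
\newtheorem{rem}{Remark}
\newcommand{\FF}{\mathbb{F}}
\newcommand{\TT}{\mathcal{T}}
\newcommand{\bW}{\mathbf{W}}
\newcommand{\bd}{\mathbf{d}}
\newcommand{\bp}{\mathbf{p}}
\newcommand{\bq}{\mathbf{q}}
\newcommand{\bx}{\mathbf{x}}

\begin{document}
\title{Secure and Private Linear Function Retrieval in Combinatorial
Multi-access Networks by Caching Dummy Transmissions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In the combinatorial multi-access network, a server with $N$ files serves one
user for every set of $r$ out of $C$ caches. Chinnapadamala and Rajan
(arXiv:2301.07317) gave a memory-rate tradeoff for Secure, Private Linear
Function Retrieval (SP-LFR) in this network, with privacy against
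non-colluding users. Their proof builds separate keys for every user and
secret-shares each key among that user's caches. We give a simpler proof that
needs neither step. Each cache stores encrypted multicast messages for its own
random dummy demands, and the server sends the same messages for masked
demands. Correctness is then one linear identity, and privacy and security are
one-time pad arguments. The proof also gives more: in the limit of large files,
security and privacy together are achieved with the memory and rate of their
basic Secure LFR (S-LFR) scheme, which offers no privacy.
\end{abstract}

\section{INTRODUCTION}
In coded caching \cite{MaN}, caches are filled before the demands are known, so
that one transmission can later serve many users. Muralidhar et al.\ \cite{MKR}
extended the scheme of \cite{MaN} to the combinatorial topology, which has $C$
caches and one user for each set of $r$ caches. Brunero and Elia \cite{BrE}
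proved the matching converse for uncoded placement.

Three further requirements were first studied for dedicated caches. In Linear
Function Retrieval (LFR) \cite{WSJTC}, users ask for linear combinations of
files. Security against an eavesdropper was obtained in \cite{SeT} by adding a
one-time pad to each transmission. Demand privacy was obtained in \cite{YaT2} by
adding a random vector to each demand. Yan and Tuninetti \cite{YaT} met all three
requirements by superposing the two kinds of keys. Chinnapadamala and Rajan
\cite[Theorem 1]{ChR} carried this over to the combinatorial topology. That
theorem is the one we reprove. We first recall the underlying scheme and the
known ways of placing keys.

\subsection{Maddah-Ali-Niesen Scheme for the Combinatorial Topology \cite{MKR}}
Each file is cut into subfiles indexed by the $t$-sets $\TT$ of caches, and
subfile $\TT$ is stored in every cache of $\TT$. There is one multicast message
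for each $(t+r)$-set $S$. It is the sum, over the $r$-sets $h\subseteq S$, of
subfile $S\setminus h$ of the demand of the user with caches $h$. We will exploit
the fact that this message is a linear function of the list of all demands.

\subsection{Privacy Keys in Multi-access Networks}
A cache is read by many users, so it cannot simply hold one user's secret key.
For cyclic networks, Liang et al.\ \cite{LWCC} secret-share each user's keys over
several caches. The proof in \cite{ChR} takes the same route. It forms a privacy
key for every user and every missing subfile, adds a security key, and splits the
sum into $r$ shares by Shamir's method \cite{Sha}. A later paper \cite{ChR2}, on
keeping unrequested files secret from the users, uses XOR shares instead. With
either kind of share, one must show that a user can rebuild its own keys, and
that the shares it sees of other users' keys reveal nothing.

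The work closest to ours is that of Namboodiri and Rajan \cite{NaR}, which treats
cyclic networks without security. They mask a demand by a sum of independent
vectors belonging to different caches, so that every other user misses one
summand. We take this mask, and the reason it gives privacy, from them. Their
caches still hold separate keys for separate users. Additive splitting of a query
is familiar from private information retrieval \cite{CGKS}, whose connection
with private caching is developed in \cite{GWSJC}.

\subsection{Our Contribution}
The step that we believe to be new is to cache an entire encrypted multicast
message, computed for dummy demands. This one item serves all the recipients of
that message who read the cache.
\begin{itemize}
\item Theorem 1 of \cite{ChR} is proved from first principles for all $C,r,t,N$
(Corollary \ref{cor:source}). One formula gives both the cached keys and the
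transmissions. No user-specific key is formed, shared or rebuilt.
\item The same proof divides the number of keys per cache by
$\binom{t+r-1}{r-1}$ (Theorem \ref{thm:main}). Each cache also stores its dummy
demands, whose length does not depend on the file size.
\item For large files, the one construction yields the SP-LFR, private-only and
basic S-LFR tradeoffs of \cite[Theorems 1--3]{ChR}. It can be run over $\FF_2$
for odd $r$ and over $\FF_4$ for even $r$.
\end{itemize}

\subsection{Paper Organisation}
The model is in Section II and an example is in Section III. Section IV gives the
scheme and verifies it. The theorems are drawn from it in Section V, and
Section VI concludes.

\textit{Notations:} We write $[n]=\{1,\dots,n\}$ and $[a:b]=\{a,\dots,b\}$. The
family of $k$-subsets of $[C]$ is $\Omega_k$, and $\FF_m$ is the field with $m$
elements. The letters $g,h$ always denote members of $\Omega_r$.

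\section{Problem Setting}
We use the model of \cite{ChR}. The library $W_{[N]}$ consists of files
$W_1,\dots,W_N\in\FF_2^F$. Let $1\le r\le C$. For each $g\in\Omega_r$, a user
$U_g$ reads the caches in $g$, so there are $K=\binom Cr$ users.

\textit{Placement Phase}: The content $Z_c$ of cache $c$ is a function of the
library and the server's private randomness. Put $Z_g=(Z_c)_{c\in g}$.

\textit{Delivery Phase}: User $U_g$ has a demand $\bd_g\in\FF_2^N$ and wants
$B_g=\sum_n d_{g,n}W_n$. The server broadcasts a function $X$ of the library, its
randomness and the demands. The library, the randomness and the $K$ demands are
mutually independent. An SP-LFR scheme satisfies, for every $g$,
\begin{align}
\textit{Correctness:}&\quad H(B_g\mid X,\bd_g,Z_g)=0,\label{eq:cor}\\
\textit{Security:}&\quad I(W_{[N]};X)=0,\label{eq:sec}\\
\textit{Privacy:}&\quad I\big((\bd_h)_{h\ne g};X,\bd_g,Z_g\big)=0.\label{eq:pri}
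\end{align}
As in \cite{ChR}, files are large and coefficient vectors have negligible length.
Formally, $(M,R)$ is \emph{achievable} if there are schemes with $F\to\infty$
that use at most $MF+o(F)$ bits per cache and broadcast at most $RF+o(F)$ bits.
In \cite{ChR} only the broadcast has such an overhead, so Corollary
\ref{cor:source} also checks the exact cache size.

\section{Motivating Example}
\begin{exmp}
Let $C=4$, $r=3$, $t=1$, and let user $i$ be the one who lacks cache $i$. Cache
$c$ stores the $c$th quarter $W_{n,c}$ of every file, so user $i$ misses only
the $i$th quarters. The server draws a uniform pad $V$ of $F/4$ bits. For any
list $\bx=(\bx_1,\dots,\bx_4)$ of demands, the encrypted multicast message is
\[
E(\bx)=V+\sum_{i=1}^4\bx_i\cdot\bW_{\{i\}},\qquad\text{where }\;
\bx_i\cdot\bW_{\{i\}}=\sum_n x_{i,n}W_{n,i}.
\]
Let $\bp_c$ be a list with random dummy demands $\bp_{c,i}$ for the three users
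$i\ne c$, and with $\bp_{c,c}=0$. Cache $c$ stores $\bp_c$ and $E(\bp_c)$. The
server sends $\bq$ and $E(\bq)$, where $\bq_i=\bd_i+\sum_{c\ne i}\bp_{c,i}$.

User $4$ computes $E(\bq)+E(\bp_1)+E(\bp_2)+E(\bp_3)$. The four copies of $V$
cancel. What remains is the unencrypted message for the known list
$\bq+\bp_1+\bp_2+\bp_3$, whose fourth entry is $\bd_4$. The user removes the
first three terms and obtains $\bd_4\cdot\bW_{\{4\}}$. The other three demands
are masked by the entries of $\bp_4$, which this user never sees. The rate is
$1/4$ at memory $(N+1)/4$, compared with memory $(N+3)/4$ in \cite{ChR}.
\end{exmp}

For even $r$, a plain sum would leave one copy of the pad. The general scheme
therefore uses a weighted sum.

\section{SP-LFR SCHEME}\label{sec:scheme}
Fix $t\in[0:C-r]$ and $\FF=\FF_{2^l}$, where $l\ge2$ if $r$ is even. For each
$g$, fix public \emph{nonzero} weights $\lambda_{g,c}\in\FF$, $c\in g$, with
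\begin{equation}\label{eq:weights}
\sum_{c\in g}\lambda_{g,c}=1.
\end{equation}
For odd $r$, take all weights equal to $1$. For even $r$, take
$\alpha,1+\alpha,1,\dots,1$ with $\alpha\notin\{0,1\}$.

Let $F=lL\binom Ct$ for an integer $L$. Reading $l$ bits as one symbol, cut each
file into subfiles $W_{n,\TT}\in\FF^L$, $\TT\in\Omega_t$. Addition in $\FF$ is
bitwise XOR, so $B_g$ keeps its meaning. For $\mathbf v\in\FF^N$, write
$\mathbf v\cdot\bW_\TT=\sum_n v_nW_{n,\TT}$. Thus $U_g$ needs
$\bd_g\cdot\bW_\TT$ for every $\TT$.

\textit{Placement Phase}: The server draws, independently and uniformly, a pad
$V_S\in\FF^L$ for each $S\in\Omega_{t+r}$ and a dummy demand $\bp_{c,h}\in\FF^N$
for each pair $(c,h)$ with $c\in h$. Put $\bp_{c,h}=0$ for $c\notin h$, and
$\bp_c=(\bp_{c,h})_{h\in\Omega_r}$. For any list $\bx=(\bx_h)_{h\in\Omega_r}$ of
vectors in $\FF^N$, define
\begin{equation}\label{eq:E}
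E_S(\bx)=V_S+\sum_{h\subseteq S}\bx_h\cdot\bW_{S\setminus h}.
\end{equation}
Cache $c$ stores
\begin{equation}\label{eq:Z}
Z_c=\Big((W_{n,\TT})_{n\in[N],\,\TT\ni c},\;\;\bp_c,\;\;
\big(E_S(\bp_c)\big)_{S\ni c}\Big).
\end{equation}
We call the items $E_S(\bp_c)$ its keys.

\textit{Cache Memory}: A cache holds a fraction $t/C$ of the library, at most
$lKN$ bits for $\bp_c$, and $\binom{C-1}{t+r-1}$ keys, each as long as a subfile.

\textit{Delivery Phase}: The server sends
\begin{equation}\label{eq:X}
X=\Big(\bq,\;\big(E_S(\bq)\big)_{S\in\Omega_{t+r}}\Big),\qquad\text{where }\;
\bq_h=\bd_h+\sum_{c\in h}\lambda_{h,c}\,\bp_{c,h}.
\end{equation}

\textit{Correctness}: User $U_g$ computes $\bd_g\cdot\bW_\TT$ from its cached
subfiles whenever $\TT$ meets $g$. Otherwise, let $S=g\cup\TT$. The user knows
the list $\bx=\bq-\sum_{c\in g}\lambda_{g,c}\bp_c$, and $\bx_g=\bd_g$ by
\eqref{eq:X}. By \eqref{eq:weights}, the pad cancels in
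\begin{equation}\label{eq:decode}
E_S(\bq)-\sum_{c\in g}\lambda_{g,c}E_S(\bp_c)
=\bd_g\cdot\bW_\TT+\sum_{h\subseteq S,\;h\ne g}\bx_h\cdot\bW_{S\setminus h}.
\end{equation}
The user can compute the left side. It can also compute each term of the last
sum, because $S\setminus h$ contains the nonempty set $g\setminus h$. Hence it
obtains $\bd_g\cdot\bW_\TT$, and \eqref{eq:cor} holds.

\textit{Privacy}: Fix the library, the demands and $g$. Condition on all the pads
and on $(\bp_c)_{c\in g}$. Together with $W_{[N]}$ and $\bd_g$, these determine
$Z_g$ and $\bq_g$. For each $h\ne g$, pick $c\in h\setminus g$. The vector
$\bp_{c,h}$ has not been conditioned on, enters $\bq_h$ with a nonzero weight,
and enters no other entry of $\bq$. So the $\bq_h$, $h\ne g$, are independent and
uniform, whatever the demands. The rest of $X$ is a function of $\bq$, the pads
and the library. Averaging over the conditioned variables gives:
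\begin{itemize}
\item[(P)] Given the library and all the demands, the distribution of $(X,Z_g)$
depends only on $(W_{[N]},\bd_g)$.
\end{itemize}
The other demands are independent of $(W_{[N]},\bd_g)$. By (P) they are therefore
independent of $(X,Z_g,W_{[N]},\bd_g)$, which implies \eqref{eq:pri}.

\textit{Security}: Fix the library and the demands. The list $\bq$ is uniform,
because its entries are masked by disjoint sets of dummy demands. Given $\bq$,
each $E_S(\bq)$ is masked by its own pad $V_S$. This proves the following, which
implies \eqref{eq:sec}:
\begin{itemize}
\item[(S)] Given the library and all the demands, $X$ is uniform.
\end{itemize}

\begin{rem}
Setting every $\bp_c$ to zero turns the keys into $E_S(0)=V_S$, which is the
S-LFR scheme of \cite{ChR}. Privacy thus comes from evaluating $E_S$ at a random
point in place of the origin. For $r=1$, the keys and transmissions are those
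that \cite{YaT} builds on the scheme of \cite{MaN}.
\end{rem}

\section{MAIN RESULTS}
\begin{thm}\label{thm:main}
Consider the combinatorial network with $C$ caches, access degree $r$ and $N$
files. For $t\in[0:C-r]$, let
\[
(M_t,R_t)=\left(\frac{Nt}{C}+\frac{\binom{C-1}{t+r-1}}{\binom Ct},\;
\frac{\binom{C}{t+r}}{\binom Ct}\right).
\]
An SP-LFR scheme achieves $(M_t,R_t)$ with subpacketization $\binom Ct$. The
lower convex envelope of these pairs and $(N,0)$ is also achievable.
\end{thm}

\textit{Proof}: The scheme of Section \ref{sec:scheme} stores at most $M_tF+lKN$
bits per cache and sends $R_tF+lKN$ bits. For $(N,0)$, store the library in every
cache and send nothing. For a convex combination, cut the files in the required
proportions, up to $o(F)$ bits, and run the schemes on the parts with independent
randomness. Given the library and the demands, the parts are then independent, so
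(P) and (S) still hold. \hfill$\blacksquare$

\begin{cor}[{Theorem 1 of \cite{ChR}}]\label{cor:source}
Let $l$ be the least positive integer with $r<2^l$. For $t\in[0:C-r]$, let
\[
(M_{SP},R_{SP})=\left(\frac{Nt}{C}+\binom{C-r}{t}\binom{C-1}{r-1}
\left\lceil\frac{F}{l\binom Ct}\right\rceil\frac lF,\;
\frac{\binom{C}{t+r}}{\binom Ct}\right).
\]
SP-LFR schemes achieve each of these pairs with subpacketization $\binom Ct$, and
achieve the lower convex envelope of these pairs and $(N,0)$. Moreover, for each
$t$ and every sufficiently large multiple $F$ of $\binom Ct$, caches of exactly
$M_{SP}F$ bits suffice, with a broadcast of $R_{SP}F+O(1)$ bits.
\end{cor}

\textit{Proof}: Counting in two ways the pairs $(g,S)$ with $c\in g\subseteq S$,
for a fixed cache $c$, gives
\begin{equation}\label{eq:count}
\binom{C-1}{r-1}\binom{C-r}{t}=\binom{C-1}{t+r-1}\binom{t+r-1}{r-1}.
\end{equation}
So $M_t\le M_{SP}$ and $R_t=R_{SP}$, and achievability follows from Theorem
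\ref{thm:main}.

For the exact cache size, run the scheme with the stated $l$, which is at least
$2$ when $r\ge2$. Extend each subfile by zeros to
$b=l\lceil F/(l\binom Ct)\rceil$ bits. These zeros are not cached, and they add
$O(1)$ bits to $X$. By \eqref{eq:count}, a cache of $M_{SP}F$ bits has room for
the subfiles and for $\binom{t+r-1}{r-1}$ times our number of $b$-bit keys. If
$r\ge2$ and $t\ge1$, this leaves at least $b$ spare bits, which hold $\bp_c$ once
$b\ge lKN$. If $r=1$ or $t=0$, distinct $r$-subsets of $S$ are disjoint. Then
$\bx_h=\bq_h$ in the last sum of \eqref{eq:decode}, so $\bp_c$ need not be
stored. \hfill$\blacksquare$

\begin{rem}
The pairs $(M_t,R_t)$ are those obtained in \cite[Theorem 3]{ChR} for security
alone. The private-only tradeoff \cite[Theorem 2]{ChR} adds the point $(0,N)$ to
those of Corollary \ref{cor:source}. It follows too, since sending the whole
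library satisfies (P). We make no claim of privacy at the smaller memory of the
MDS-coded Improved S-LFR scheme \cite[Theorem 4]{ChR}.
\end{rem}

For completeness, we also recover the gap result \cite[Theorem 6]{ChR}. It says
that rate $K$ is within a factor $2$ of the optimal rate under uncoded placement
in two cases: at $M=rK/C$ for $N\ge2rK$, and at $M=K/C$ for $N\ge2K$. These are
the $t=0$ points of the SP-LFR and Improved S-LFR schemes. They correspond to
$s=r$ and $s=1$ in the next statement, which allows coded placement. It is the
cut-set argument of \cite{MaN}, and is also a special case of
\cite[Theorem 3]{NaR2}.

\begin{prop}\label{prop:gap}
Let the files be independent and uniform, let $s$ be a positive integer, and let
$N\ge2sK$. If $(sK/C,R)$ is achieved by schemes that decode correctly for all
demands, then $R\ge K/2$.
\end{prop}

\textit{Proof}: See the Appendix.

\begin{exmp}
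Let $C=5$, $t=2$ and $N=10$, as in the last two examples of \cite{ChR}. For
$r=3$, the SP-LFR memory at rate $1/10$ falls from $4.6$ to $4.1$ files. For
$r=2$, the memory at rate $1/2$ falls from $5.2$ to $4.4$ files.
\end{exmp}

\section{CONCLUSION}
The encrypted multicast message is an affine function of the demands. Storing its
value at one random point per cache lets each user cancel both the pad and the
mask on its own demand. Every other demand remains masked by a cache that the
user cannot read. This proves the SP-LFR theorem of \cite{ChR} without
constructing or sharing user-specific keys. For large files it uses strictly less
memory whenever $r\ge2$ and $t\ge1$.

\appendix[Proof of Proposition \ref{prop:gap}]
Choose $2s$ lists of single-file demands that together request $2sK$ distinct
files. The $C$ caches and the $2s$ corresponding broadcasts determine all these
files. Comparing entropies, with $M=sK/C$,
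\[
2sKF\le CMF+2sRF+o(F)=sKF+2sRF+o(F).
\]
Letting $F\to\infty$ gives $R\ge K/2$. \hfill$\blacksquare$

\begin{thebibliography}{99}
\bibitem{MaN} M. A. Maddah-Ali and U. Niesen, ``Fundamental limits of caching,''
\textit{IEEE Trans. Inf. Theory}, vol.~60, no.~5, pp.~2856--2867, 2014.
\bibitem{MKR} P. N. Muralidhar, D. Katyal and B. S. Rajan, ``Maddah-Ali-Niesen
scheme for multi-access coded caching,'' in \textit{Proc. IEEE ITW}, 2021.
\bibitem{BrE} F. Brunero and P. Elia, ``Fundamental limits of combinatorial
multi-access caching,'' arXiv:2110.07426.
\bibitem{WSJTC} K. Wan, H. Sun, M. Ji, D. Tuninetti and G. Caire, ``On the
optimal load-memory tradeoff of cache-aided scalar linear function retrieval,''
\textit{IEEE Trans. Inf. Theory}, vol.~67, no.~6, pp.~4001--4018, 2021.
\bibitem{SeT} A. Sengupta, R. Tandon and T. C. Clancy, ``Fundamental limits of
caching with secure delivery,'' \textit{IEEE Trans. Inf. Forensics Security},
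vol.~10, no.~2, 2015.
\bibitem{YaT2} Q. Yan and D. Tuninetti, ``Fundamental limits of caching for
demand privacy against colluding users,'' \textit{IEEE J. Sel. Areas Inf.
Theory}, vol.~2, no.~1, pp.~192--207, 2021.
\bibitem{YaT} Q. Yan and D. Tuninetti, ``Key superposition simultaneously
achieves security and privacy in cache-aided linear function retrieval,''
\textit{IEEE Trans. Inf. Forensics Security}, 2021; arXiv:2009.06000.
\bibitem{ChR} M. Chinnapadamala and B. S. Rajan, ``Security and privacy in
cache-aided linear function retrieval for multi-access coded caching,''
arXiv:2301.07317.
\bibitem{LWCC} D. Liang, K. Wan, M. Cheng and G. Caire, ``Multiaccess coded
caching with private demands,'' arXiv:2105.06282.
\bibitem{Sha} A. Shamir, ``How to share a secret,'' \textit{Commun. ACM},
vol.~22, no.~11, pp.~612--613, 1979.
\bibitem{ChR2} M. Chinnapadamala and B. S. Rajan, ``Secrecy and privacy in
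multi-access combinatorial topology,'' arXiv:2504.09952.
\bibitem{NaR} K. K. K. Namboodiri and B. S. Rajan, ``Multi-access coded caching
with demand privacy,'' arXiv:2107.00226.
\bibitem{CGKS} B. Chor, O. Goldreich, E. Kushilevitz and M. Sudan, ``Private
information retrieval,'' \textit{J. ACM}, vol.~45, no.~6, 1998.
\bibitem{GWSJC} A. Gholami, K. Wan, H. Sun, M. Ji and G. Caire, ``Coded caching
with private demands and caches,'' arXiv:2201.11539.
\bibitem{NaR2} K. K. K. Namboodiri and B. S. Rajan, ``Combinatorial multi-access
coded caching: Improved rate-memory trade-off with coded placement,''
arXiv:2212.12686.
\end{thebibliography}
\end{document}
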